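# Active Example Selection Attains Minimax Rates for Noisy Kernel Classification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel classifier trained only on the examples near its current decision boundary can be smaller and more accurate than one trained on all the labels. Bordes, Ertekin, Weston and Bottou (2005) observed this effect. They asked why it occurs, how the number of support vectors then scales, and what learning has to cost.

We answer these questions in a model where only the optimal decision boundary is smooth. The noise may be asymmetric and discontinuous, and each class consists of finitely many connected clusters. A single-pass, polynomial time algorithm based on active selection uses the optimal number of examples and the optimal number of labels, up to constant factors. Under bounded noise its number of support vectors is also optimal, and all three rates equal those of noise-free learning. For sufficiently smooth kernels it then needs only $O(n\log^2 n)$ kernel evaluations on $n$ examples. In the same model, a Support Vector Machine trained on all the labels can be inconsistent.

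## 1. Introduction

Label noise harms Support Vector Machines (SVM) in two ways. Mislabelled examples become support vectors, so the classifier grows linearly with the training set (Steinwart, 2004). They also displace the decision boundary. Minimizing the number of training errors avoids the displacement, but is intractable in general.

Bordes et al. (2005) found a simple remedy. They fed their online solver LASVM with examples close to its current boundary, chosen without looking at the labels. On digit images with ten percent label noise, this recovered both the accuracy and the size of a SVM trained on clean data. Their Section 5.3 leaves open the reason for such gains, the scaling law of the support vectors, and the minimal cost of learning. Can example selection make label noise harmless?

We prove that it can:

- Section 2 describes a class of noisy problems for general kernels and reviews earlier work.
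- Section 3 presents an online algorithm, the Active Centroid Machine. In one pass and polynomial time, it reaches the error rates usually associated with exact error minimization.
- Section 4 shows that these rates are optimal, and that most examples can be discarded after very few kernel evaluations.
- Section 5 discusses the scope of the results. The appendix contains the formal statements and their proofs.

## 2. Kernel Classifiers and Noisy Labels

Patterns belong to a separable metric space $\mathcal X$. The kernel is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a 1-Lipschitz map into the unit ball of a Hilbert space $\mathcal H$. For $f\in\mathcal H$ we write $f(x)=\langle f,\Phi(x)\rangle$.

Examples $(x,y)$, with $y=\pm1$, are drawn independently from a distribution $P$. Let $\eta(x)=\mathbb E[y\mid x]$. The error rate of the classifier $\operatorname{sign}f$ exceeds the Bayes error by

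$$\mathcal E(f)=\mathbb E\big[\,|\eta(x)|\;\mathbf 1\{\operatorname{sign}f(x)\ne\operatorname{sign}\eta(x)\}\big].$$

### 2.1 Admissible Problems

Fix $0<p\le1$, $\kappa\ge0$ and $\Lambda\ge1$. We call $(K,P)$ *admissible* when some $u\in\mathcal H$ with $\|u\|\le1$ satisfies four conditions.

**(A1) Margin.** For all $t>0$, $P(|u(x)|\le t)\le\Lambda t$.

**(A2) Noise.** Almost surely, $\;|u(x)|^\kappa/\Lambda\le\eta(x)\operatorname{sign}u(x)\le\Lambda|u(x)|^\kappa$.

**(A3) Capacity.** For each $0<t\le1$ there is a subspace $E_t\subset\mathcal H$ of dimension at most $\Lambda t^{-2p}$ such that
$$\operatorname{dist}(\Phi(x),E_t)\le\Lambda t^{-p}\,(t+|u(x)|)\quad\text{for all }x.$$

**(A4) Clusters.** Let $d\nu=|u|^\kappa dP$. Up to a null set, $\mathcal X$ is partitioned into clusters $\Omega$ with $\nu(\Omega)\ge1/\Lambda$. On each cluster the sign of $u$ is constant, and every bounded Lipschitz function $g$ satisfies
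$$\min_{\gamma\in\mathbb R}\int_\Omega|g-\gamma|\,d\nu\le\Lambda\int_\Omega|u|\,|\nabla g|\,d\nu .$$
Here $|\nabla g|(x)=\limsup_{x'\to x}|g(x')-g(x)|/\operatorname{dist}(x,x')$.

The learner knows $p$, $\kappa$ and $\Lambda$. It knows neither the subspaces nor the clusters, and it accesses patterns only through $K$.

Condition (A2) makes $\operatorname{sign}u$ the Bayes classifier but imposes no regularity on $\eta$. The case $\kappa=0$ is *bounded noise*, also called Massart noise. Each label is then flipped with an arbitrary pattern-dependent probability of at most $(1-1/\Lambda)/2$.

Condition (A3) always holds with $p=1$ and $E_t=\{0\}$. For a Sobolev (Matérn) kernel of order $s>d/2+1$ on a cube of dimension $d\ge2$, with a density bounded below, it holds with
$$p=\frac{d-1}{2s-1}\tag{1}$$
(Proposition 8). The numerator is the dimension of the decision boundary. For the RBF kernel, $p$ can be taken arbitrarily small.

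Condition (A4) says that a cluster has no bottleneck. Suppose that $\kappa=0$, that the density on a cube is bounded above and below, and that $u$ is continuously differentiable with no critical point on its zero set. Suppose also that this set cuts the cube into finitely many Lipschitz domains. Then (A4) follows from the inequality $\min_\gamma\int_\Omega|g-\gamma|\le C_\Omega\int_\Omega\operatorname{dist}(x,\partial\Omega)|\nabla g|$, valid on bounded Lipschitz domains (Boas and Straube, 1988).

### 2.2 Earlier Work

**Optimal Rates** Mammen and Tsybakov (1999) obtain minimax rates for smooth boundaries by minimizing the training error. Castro and Nowak (2008) and Locatelli et al. (2018) obtain the corresponding label complexities. Their procedures treat the boundary as the graph of a function in known coordinates. Hanneke et al. (2026) study optimal rates for abstract concept classes. These works do not provide an efficient algorithm for a general kernel.

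**Convex Losses** Plug-in and kernel regression classifiers are optimal when $\eta$ itself is smooth (Audibert and Tsybakov, 2007; Lai et al., 2024). Bounds for the SVM and its low rank approximations depend on how well the kernel approximates the minimizer of the surrogate loss (Steinwart and Scovel, 2007; Della Vecchia et al., 2020).

A smooth boundary does not suffice for convex losses (Long and Servedio, 2010; Awasthi et al., 2015). Proposition 11 gives an elementary admissible problem on which the SVM keeps an excess error of at least $1/64$, whatever its regularization.

**Efficient Noise-Tolerant Learning** Halfspaces can be learned under bounded noise when the patterns follow a distribution such as an isotropic log-concave one (Awasthi et al., 2015; Diakonikolas et al., 2020; Zhang and Li, 2021). These assumptions are made in feature space and do not cover general kernels.

Without them, efficient algorithms reach the *largest flip probability* instead of the Bayes error (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). Reaching the Bayes error is then hard for statistical query algorithms (Diakonikolas and Kane, 2022), which is the reason for a geometric condition such as (A4).

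To our knowledge, no polynomial time algorithm was known to attain either the passive or the active minimax rate for general kernels with irregular noise.

## 3. The Active Centroid Machine

The Active Centroid Machine (ACM) maintains a log-concave distribution over decision functions and classifies with its mean.

Several ingredients are borrowed. Centroid classifiers and selection by posterior uncertainty go back to Herbrich et al. (2001) and Freund et al. (1997). Paes Leme et al. (2022) use log-concave density updates for contextual search with corrupted answers. Our loss is the leaky hinge loss of Diakonikolas et al. (2019), with an example-dependent scale as in Chandrasekaran et al. (2024). The benefit of updating only near the boundary is exploited for halfspaces by Diakonikolas et al. (2020) and Zhang and Li (2021). Our random threshold resembles that of Cesa-Bianchi et al. (2006).

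### 3.1 Building Blocks

Given the number $n$ of examples, set
$$\Delta=n^{-1/(1+2\kappa+2p)},\qquad S=\Delta^{-2p},\qquad \rho=(1280\Lambda)^2S .$$
The small constants $a,c,c',t_0,\omega$ depend only on $\kappa$ and $\Lambda$. They are listed in (6).

**State** The initial distribution $\mu_0$ is the centered Gaussian process $\theta$ with covariance $\mathbb E\langle v,\theta\rangle\langle v',\theta\rangle=\langle v,v'\rangle/\rho$ for $v,v'\in\mathcal H$. The current distribution $\mu$ is obtained by multiplying $\mu_0$ by log-concave factors and normalizing.

These factors only involve the span $V$ of the retained feature vectors. Hence $\mu$ is a finite dimensional log-concave distribution on $V$, times the unchanged Gaussian on $V^\perp$. Its mean $\bar\theta$ is a kernel expansion on the retained examples.

Let $\operatorname{sd}(v)$ be the standard deviation of $\langle v,\theta\rangle$ under $\mu$. The operation ESTIMATE samples from $\mu$ and returns $f\in V$ and a Hilbert norm $\sigma$ such that
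$$|\langle f-\bar\theta,v\rangle|\le a\operatorname{sd}(v),\qquad \operatorname{sd}(v)\le\sigma(v)\le2\operatorname{sd}(v)\qquad\text{for all }v\in\mathcal H.\tag{2}$$
We abbreviate $\sigma(\Phi(x))$ as $\sigma(x)$.

**Seeds** Like LASVM, the algorithm starts from a few seed examples. These are $m_0$ patterns $\tilde x_j$ with mostly correct labels $\tilde y_j$. Proposition 3 constructs them from noisy data at a cost independent of $n$. They define the convex function
$$\ell(f)=\frac1{m_0}\sum_j\big(t_0-\tilde y_jf(\tilde x_j)\big)_+ .$$
The following operation keeps $f$ bounded and compatible with the seeds.

**RESTORE**

1) Run ESTIMATE.
2) If $\|f\|>2$, set $v\leftarrow-f/\|f\|$. Otherwise, if $\ell(f)>2\omega$, let $-v$ be a subgradient of $\ell$ at $f$. Otherwise return.
3) Multiply $\mu$ by $\exp(\rho\omega\langle v,\theta\rangle/2)$ and go to step 1.

**Thresholds** Let $L=\lfloor\log_2(1/\Delta)\rfloor-1$. Each example receives an independent threshold $T$. For $k=1,\dots,L$, it equals $2^k\Delta$ with probability $2^{-k(1+2\kappa)}/(2L)$. Otherwise it equals $\Delta$. Therefore
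$$T\le\tfrac12,\qquad \Pr(T=\Delta)\ge\tfrac12,\qquad\mathbb E\,T^{1+2\kappa}\le2\Delta^{1+2\kappa}.\tag{3}$$
The larger thresholds are only needed for Section 4.2.

### 3.2 Online Algorithm

**ACM**

1) **Initialization**: Construct the seeds, set $\mu\leftarrow\mu_0$, and run RESTORE.
2) **Online Iterations**: For $i=1,\dots,n$:
   - Set $f_i\leftarrow f$. Draw a pattern $x$ and a threshold $T$.
   - Set $r\leftarrow\sigma(x)+T$ and $h\leftarrow r^\kappa$.
   - If $|f(x)|>ar$, discard $x$ without reading its label.
   - Otherwise retain $x$, read $y$, multiply $\mu$ by the factor (4), and run RESTORE.
3) **Finishing**: Return $f_I$, where $I$ is uniform on $\{1,\dots,n\}$.

The factor attached to a selected example is
$$w(\theta)=\exp\left(\frac{c\,h\,y\,\theta(x)-c'h^2\,|\theta(x)|}{r}\right).\tag{4}$$

**Convergence** Our main result is Theorem 7. On every admissible problem, with probability at least $9/10$, the algorithm runs in polynomial time and satisfies
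$$\mathcal E(f_I)\le C\,n^{-\frac{1+\kappa}{1+2\kappa+2p}},\qquad \#\text{labels},\ \#\text{support vectors}\ \le\ C\,n^{\frac{2\kappa+2p}{1+2\kappa+2p}}.\tag{5}$$
The constant $C$ depends only on $p$, $\kappa$ and $\Lambda$.

The proof tracks the divergence between $\mu$ and a fixed distribution concentrated around $u$. A selected example falls into one of three cases.

a) The example is far from the true boundary, relative to $r$. Its label then favors $u$ on average, whatever the noise. The progress is proportional to $|u(x)|/r$.

b) The example is close to the true boundary and $\sigma(x)\ge T$. The term $|\theta(x)|$ then penalizes typical draws from $\mu$ more than it penalizes $u$. This is also progress.

c) The example is close to the true boundary and $\sigma(x)<T$. The update may be harmful, but (A1) makes this case rare.

Total progress is bounded, so the current boundary seldom passes far from the true one. Condition (A4) turns this into a bound on the error. It matters that the same $r$ sets the width of the selection band and the scale of the loss. The two effects cancel, so a misplaced piece of boundary yields the same progress whether its band is wide or narrow.

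## 4. Scaling Laws

### 4.1 Examples, Labels and Support Vectors

Theorem 10 gives lower bounds for all learners, regardless of their computing time. The table lists the resources needed to reach excess error $\varepsilon$, up to constant factors.

| Resource | Used by ACM | Necessary |
|---|---|---|
| Examples | $\varepsilon^{-(1+2\kappa+2p)/(1+\kappa)}$ | the same |
| Labels | $\varepsilon^{-(2\kappa+2p)/(1+\kappa)}$ | the same |
| Support vectors | $\varepsilon^{-(2\kappa+2p)/(1+\kappa)}$ | $\varepsilon^{-2p/(1+\kappa)}$ |

The first line shows that neither the discarded labels nor additional epochs can improve the rate. Under bounded noise all three lines match, and the lower bounds hold even with noise-free labels.

The first two lines are also sharp for each individual Sobolev kernel. With $\beta=s-1/2$ and bounded noise, (1) and (5) give excess error of order $n^{-\beta/(\beta+d-1)}$ with order $n^{(d-1)/(\beta+d-1)}$ support vectors.

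### 4.2 A Brief Look at Each Example

Consider bounded noise. A direct implementation makes $O(nS)$ kernel evaluations, that is, $n$ times the number of support vectors. Bordes et al. suggest that learning might cost less. This is true under the following condition, which covers RBF kernels on a cube and Sobolev kernels with $s\ge3d/2$.

**(W)** For each $j\ge1$, some subspace of dimension at most $j$ lies within distance $\Lambda/j$ of every $\Phi(x)$.

Define $\operatorname{gap}(v)=|\langle f,v\rangle|-a\sigma(v)$. An example is selected exactly when $\operatorname{gap}(\Phi(x))\le aT$. We test this from coarse to fine, as Romdhani et al. (2001) do for prediction. The initially empty dictionaries $\mathcal D_t$ grow by the rule of Engel et al. (2004).

**SCREEN**$(x,T)$

1) For $t=1,\frac12,\frac14,\dots$ while $t\ge1/S$:
   - Let $v$ be the projection of $\Phi(x)$ on the span of $\mathcal D_t$.
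   - If $\|\Phi(x)-v\|>at/6$, add $\Phi(x)$ to $\mathcal D_t$ and go to step 2.
   - If $\operatorname{gap}(v)>aT+at/2$, discard $x$ and return.
2) Apply the exact selection test.

Theorem 9 shows that SCREEN changes no decision and reduces the total number of kernel evaluations to $O(n\log^2n)$.

## 5. Discussion

### 5.1 Practical Significance

Our theorems concern ACM, not LASVM itself. ACM measures distances to the boundary relative to its own uncertainty, uses a different loss, and computes a mean instead of a minimizer. Its constants are far too large for direct use, and the seeds come from an exhaustive search of constant size. The nearly linear bound counts kernel evaluations. The remaining arithmetic is only shown to be polynomial.

### 5.2 Informative Examples and Support Vectors

Bordes et al. list the rejection of distant outliers among the possible causes of improved accuracy. Mussmann and Liang (2018) relate uncertainty sampling to local descent on the error rate.

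Our analysis gives a global version of these explanations. A label compares $u$ with the current classifier through $y(u(x)-f(x))$, whose mean is $|\eta||u|-\eta f$. The first term always favors the truth. The second depends on the unknown noise and can bias the learner. Selecting examples with $f(x)\approx0$ removes that second term.

### 5.3 Theoretical Questions

- Can a deterministic convex program replace the centroid computation?
- Can the algorithm adapt to unknown $p$, $\kappa$ and $\Lambda$?
- When $\kappa>0$, can the number of support vectors be reduced to the lower bound?

## 6. Conclusion

For classes made of connected clusters, active selection lets a polynomial time kernel method attain the passive and active minimax rates together, without any smoothness of the noise. Bounded label noise then costs only a constant factor in examples, labels and support vectors.

## Appendix A. Learning with Log-Concave Updates

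We first construct a reference distribution and the seeds. We then bound the total progress of the algorithm and convert it into an error bound. The last two sections treat kernel evaluations and lower bounds.

Throughout, $C$ denotes constants that depend only on $p,\kappa,\Lambda$, and on the kernel in statements about Sobolev spaces. We assume $n$ large enough that $L\ge1$, and we set
$$z_0=\frac1{256},\quad c=\frac{z_0^{1+\kappa}}{12\cdot2^{11}\Lambda},\quad c'=2^{11}c^2,\quad a=\frac{z_0c'}{2\Lambda c},\quad t_0=\frac1{24\Lambda^2},\quad\omega=\frac{t_0}{12\Lambda}.\tag{6}$$
These choices give $c'/c=z_0^{1+\kappa}/(12\Lambda)$, $a\le\min\{z_0/8,\,t_0/2\}$ and $a/\sqrt\rho\le\omega/2$.

### A.1 Preliminaries

We use three known facts about log-concave distributions.

**(F1)** One dimensional marginals are log-concave. A log-concave variable $\xi$ with mean 0 and variance 1 has density at most 1, and $\Pr(|\xi|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

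**(F2)** If $\mu$ has a log-concave density with respect to $\mu_0$, then $\operatorname{sd}(v)\le\|v\|/\sqrt\rho$ (Brascamp and Lieb, 1976). Applying this to the exponential tilts of $\mu$ and integrating twice gives
$$\ln\mathbb E_\mu e^{\langle v,\theta\rangle}\le\langle v,\bar\theta\rangle+\|v\|^2/(2\rho).\tag{7}$$
It also gives $\sigma(v)\le\|v\|/2$. Hence $r\le1$ and $h\le1$ throughout the algorithm.

**(F3)** Let $U$ be an explicitly given convex $G$-Lipschitz function on $\mathbb R^k$, and let $\rho\ge1$. The density proportional to $e^{-\rho\|\theta\|^2/2-U(\theta)}$ can be sampled within total variation $\delta$ in a number of operations polynomial in $k,\rho,G,1/\delta$. This is a special case of Lovász and Vempala (2007). Since (F1) bounds fourth moments, polynomially many samples yield (2) with probability $1-\delta$.

Until Theorem 7, we assume that every call to ESTIMATE satisfies (2).

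**Proposition 1** *Let $Z$ be a real log-concave variable with standard deviation $\varsigma$. Then $\mathbb E|Z|\ge\varsigma/4$. If $\psi$ is $\lambda$-Lipschitz and $\lambda\varsigma\le1/2$, then*
$$\ln\mathbb Ee^{\psi(Z)}\le\mathbb E\psi(Z)+64\lambda^2\varsigma^2 .$$

**Proof** We may assume $\varsigma>0$. By (F1), $\Pr(|Z|>t)\ge1-2t/\varsigma$. Integrating over $0\le t\le\varsigma/2$ gives the first claim.

Let $Y=\psi(Z)-\mathbb E\psi(Z)$ and $W=1+|Z-\mathbb EZ|/\varsigma$, so that $|Y|\le\lambda\varsigma W$. By (F1), $W$ is stochastically dominated by 2 plus a standard exponential variable. Hence $\mathbb E[W^2e^{W/2}]\le40e$. The inequality $e^Y\le1+Y+Y^2e^{|Y|}/2$ then gives $\mathbb Ee^Y\le1+20e\lambda^2\varsigma^2$. ■

**Proposition 2** *There is a Gaussian distribution $Q$ with mean $u$ such that $\mathrm{KL}(Q\|\mu_0)\le CS$ and*
$$\mathbb E_Q|\theta(x)|\le2|u(x)|+z_0\Delta\quad\text{for all }x.$$

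**Proof** For $j\ge0$, let $F_j$ be the sum of the spaces $E_{2^i\Delta}$ with $i\ge j$ and $2^i\Delta\le1$. These spaces decrease to $\{0\}$, and $\dim F_j\le CS4^{-jp}$. Moreover
$$\operatorname{dist}(\Phi(x),F_j)\le\Lambda\sqrt S\,2^j(\Delta+|u(x)|).$$
This follows from (A3) when $2^j\Delta\le1$, and from $\|\Phi(x)\|\le1$ otherwise.

Let $Q$ have mean $u$, variance $16^{-j}/\rho$ in each direction of $F_j\cap F_{j+1}^\perp$, and variance $1/\rho$ on $F_0^\perp$. It differs from $\mu_0$ in finitely many coordinates, and
$$\mathrm{KL}(Q\|\mu_0)\le\frac\rho2+\sum_j\frac{j\ln16}2\dim F_j\le CS .$$
The standard deviation of $\theta(x)$ under $Q$ is at most
$$\frac1{\sqrt\rho}\Big(\operatorname{dist}(\Phi(x),F_0)+\sum_{j\ge0}4^{-j}\operatorname{dist}(\Phi(x),F_{j+1})\Big)\le5\Lambda\sqrt{S/\rho}\;(\Delta+|u(x)|).$$
Since $5\Lambda\sqrt{S/\rho}=z_0$, the claim follows. ■

**Proposition 3** *Using $C$ examples and $C$ operations, one can construct seeds such that, with probability at least $0.98$,*
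$$\ell(u)\le\omega,\qquad\mathbb E\big(t_0-f(x)\operatorname{sign}u(x)\big)_+\le\ell(f)+\omega\quad\text{whenever }\|f\|\le2.\tag{8}$$

**Proof** For a $\lambda$-Lipschitz margin loss and $m_0$ independent examples, empirical and expected losses differ by $O(\lambda/\sqrt{m_0})$, uniformly over $\|f\|\le2$, with probability $0.999$ (Bartlett and Mendelson, 2002).

Draw $m_0$ labelled examples. Let $f_0$ minimize the empirical loss $\min\{1,(1-yf(x)/t)_+\}$ over a $t^2$-net of the unit ball of their span. This loss dominates the error indicator. By (A1), its expectation at $u$ exceeds the Bayes error by at most $\Lambda t$. Hence
$$\mathcal E(f_0)\le(\Lambda+1)t+O\big(1/(t\sqrt{m_0})\big).$$
By (A1) and (A2), for every $t'>0$,
$$P(\operatorname{sign}f_0\ne\operatorname{sign}u)\le\Lambda t'+\Lambda t'^{-\kappa}\mathcal E(f_0).$$
Choose $t'$, then $t$, then $m_0$, so that this is at most $\omega/10^4$.

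The seeds are $m_0$ fresh patterns labelled by $\operatorname{sign}f_0$. With probability $0.99$, at most a fraction $\omega/100$ of these labels differ from $\operatorname{sign}u$. Correcting them changes $\ell(f)$ by at most $\omega/25$ when $\|f\|\le2$. For $m_0$ large enough, the corrected loss is uniformly within $\omega/4$ of its expectation. At $u$, this expectation is at most $\Lambda t_0^2=\omega/2$. Both claims follow. ■

From now on we condition on seeds that satisfy (8).

### A.2 Progress of the Updates

Multiplying $\mu$ by a factor $w$ and normalizing decreases $\mathrm{KL}(Q\|\mu)$ by the *progress*
$$G=\mathbb E_Q\ln w-\ln\mathbb E_\mu w .$$

**Proposition 4** *Condition on the past, on $x$ and on $T$, and assume that $x$ is selected. Write $u$ and $\eta$ for $u(x)$ and $\eta(x)$. The progress of the factor (4) satisfies*
$$\mathbb E_y\,G\;\ge\;\frac c4\,\frac{h|\eta||u|}r+\frac{c'h^2}{64}-c'(2T)^{2\kappa}\,\mathbf 1\{|u|\le T\}.$$

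**Proof** Let $\varsigma=\operatorname{sd}(\Phi(x))\le r$ and $z=|u|/r$. The selection rule and (2) give $|\bar\theta(x)|\le2ar$.

The function $\ln w$ is $(2ch/r)$-Lipschitz in $\theta(x)$. Proposition 1 and the identity $256c^2=c'/8$ give
$$\ln\mathbb E_\mu w\le\frac{chy\bar\theta(x)}r-\frac{c'h^2\varsigma}{4r}+\frac{256c^2h^2\varsigma^2}{r^2}\le\frac{chy\bar\theta(x)}r-\frac{c'h^2\varsigma}{8r}.$$
Proposition 2 and $\Delta\le r$ give $\mathbb E_Q\ln w\ge chyu/r-c'h^2(2z+z_0)$. Since $\eta u=|\eta||u|$, we obtain
$$\mathbb E_yG\ge ch|\eta|(z-2a)-c'h^2(2z+z_0)+\frac{c'h^2\varsigma}{8r}.\tag{9}$$
Write $A=ch|\eta|z$.

Assume first that $z\ge z_0$. Condition (A2) gives $|\eta|\ge hz_0^\kappa/\Lambda$, hence $A\ge12c'h^2z/z_0$. Therefore $c'h^2(2z+z_0)\le A/4$ and $c'h^2\le A/4$. We also have $z-2a\ge3z/4$. Then (9) yields $\mathbb E_yG\ge A/2\ge A/4+c'h^2$.

Assume now that $z<z_0$. Condition (A2) gives $|\eta|\le\Lambda h$, hence $2ach|\eta|\le z_0c'h^2$. Since $4z_0=1/64$, (9) yields
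$$\mathbb E_yG\ge A-\frac{c'h^2}{64}+\frac{c'h^2\varsigma}{8r}.$$
If $\sigma(x)\ge T$, then $\varsigma/r\ge1/4$, and the right hand side is at least $A+c'h^2/64$. Otherwise $r<2T$, so that $|u|\le T$ and $h^2\le(2T)^{2\kappa}$. The last term of the claimed bound then covers the deficit $c'h^2/32$. ■

**Proposition 5** *Step 3 of RESTORE is executed at most $C$ times in expectation over the whole run, and*
$$\mathbb E\sum_{\text{selected }x}\left(\frac{h\,|\eta(x)|\,|u(x)|}r+h^2\right)\le CS.\tag{10}$$

**Proof** Any vector $v$ chosen by RESTORE satisfies $\|v\|\le1$ and $\langle v,u-f\rangle\ge\omega$. In the first case this follows from $\|u\|\le1$ and $\|f\|>2$. In the second, convexity and (8) give $\langle v,u-f\rangle\ge\ell(f)-\ell(u)\ge\omega$.

By (2) and (F2), $\langle v,u-\bar\theta\rangle\ge\omega-a/\sqrt\rho\ge\omega/2$. By (7), step 3 therefore makes progress at least
$$\rho\omega^2/4-\rho\omega^2/8=\rho\omega^2/8 .$$

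Divergences are nonnegative, so the total progress never exceeds $\mathrm{KL}(Q\|\mu_0)\le CS$. The progress of each factor (4) is at most $C/\Delta$ in absolute value. Hence RESTORE always terminates, and we may take expectations and apply Proposition 4 to each iteration.

By (A1) and (3), the negative terms in Proposition 4 have total expectation at most
$$c'4^\kappa\Lambda\,n\,\mathbb ET^{1+2\kappa}\le Cn\Delta^{1+2\kappa}=CS .$$
All other terms are nonnegative, and $\rho\ge S$. Both claims follow. ■

### A.3 From Progress to Test Error

**Proposition 6** *Let $f$ and $\sigma$ be returned by RESTORE, and let $r(x)=\sigma(x)+\Delta$. Then*
$$\mathcal E(f)\le\frac{9\Lambda^3}a\;\mathbb E\left[\frac{|\eta||u|}r\,\mathbf 1\{|f|\le ar\}\right].$$

**Proof** Let $g$ be the function $f/(ar)$ clipped to $[-1,1]$. The function $f$ is 2-Lipschitz, and $ar\ge a\Delta$ is 1-Lipschitz. Hence $g$ is Lipschitz. It is locally constant on the open set $\{|f|>ar\}$, and the quotient rule gives
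$$|\nabla g|\le\frac3{ar}\,\mathbf 1\{|f|\le ar\}.\tag{11}$$

Since $\ell(f)\le2\omega$, (8) and Markov's inequality give
$$P(f\operatorname{sign}u\le t_0/2)\le6\omega/t_0=1/(2\Lambda).$$
Outside this event we have $g=\operatorname{sign}u$, because $ar\le t_0/2$. As $\nu\le P$, the equality $g=\operatorname{sign}u$ holds on at least half of the $\nu$-mass of each cluster $\Omega$.

For every constant $\gamma$ we thus have $|\gamma-\operatorname{sign}u|\,\nu(\Omega)\le2\int_\Omega|g-\gamma|\,d\nu$. The triangle inequality and (A4) give
$$\int_\Omega|g-\operatorname{sign}u|\,d\nu\le3\Lambda\int_\Omega|u||\nabla g|\,d\nu .$$
Wherever $f$ has the wrong sign, $|g-\operatorname{sign}u|\ge1$. Summing over the clusters and using $|\eta|\le\Lambda|u|^\kappa$ gives $\mathcal E(f)\le3\Lambda^2\int|u||\nabla g|\,d\nu$. We conclude with (11) and $|u|^\kappa\le\Lambda|\eta|$. ■

**Theorem 7** *Let $(K,P)$ be admissible and $n\ge C$. ACM draws $n+C$ examples. With probability at least $9/10$:*

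*i) its output has excess error at most $C\Delta^{1+\kappa}$;*

*ii) it uses at most $C\Delta^{-2\kappa-2p}$ labels and support vectors;*

*iii) it makes at most $Cn^{O(1)}$ kernel evaluations and arithmetic operations, with an absolute exponent.*

**Proof** We always have $h\ge\Delta^\kappa$. The second term of (10) thus bounds the expected number of selected examples by $CS\Delta^{-2\kappa}$.

In the first term of (10), keep only the iterations with $T=\Delta$. This event has probability at least $1/2$ and is independent of $x$ and of the past. Proposition 6 then gives $\Delta^\kappa\sum_i\mathbb E\,\mathcal E(f_i)\le CS$. Hence
$$\mathbb E\,\mathcal E(f_I)\le\frac{CS}{n\Delta^\kappa}=C\Delta^{1+\kappa}.$$
By Markov's inequality, with probability at least $0.97$, claims (i) and (ii) hold and step 3 of RESTORE runs at most $C$ times.

On this event there are at most $n+C$ calls to ESTIMATE. Each involves a density of the form (F3), with dimension at most $n+C$ and Lipschitz constant at most $C(n/\Delta+\rho)$. We run the $k$-th call with failure probability $1/(100k^2)$, which gives (iii).

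Finally, the actual run coincides with probability at least $0.98$ with a run in which failed estimates are replaced by exact values. Our analysis applies to the latter. The seeds fail with probability at most $0.02$. The total failure probability is at most $0.07$. ■

The next proposition establishes (1).

**Proposition 8** *Let $\mathcal X=[-1,1]^d$ with $d\ge2$. Let $\mathcal H$ embed continuously in the Sobolev space $H^s(\mathcal X)$, with $s>d/2+1$. Assume (A1), and assume that the patterns have a density bounded below. After enlarging $\Lambda$, condition (A3) holds with $p=(d-1)/(2s-1)$. If $s\ge3d/2$, condition (W) also holds.*

**Proof** Partition $\mathcal X$ into cubes. Let $E$ be spanned by the representers of the moments of degree at most $\lceil s\rceil$ on each cube. Its dimension is at most $C$ times the number of cubes.

If $\theta\perp E$, local polynomial approximation (Dupont and Scott, 1980) and the Sobolev embedding give $|\theta(x)|\le Cl^{s-d/2}\|\theta\|$ on a cube of side $l$. Hence $\operatorname{dist}(\Phi(x),E)\le Cl^{s-d/2}$ on that cube. Uniform partitions give (W).

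For (A3), start from $\mathcal X$ and split dyadic cubes as long as
$$l^{s-d/2}>t^{-p}\big(t+\min\nolimits_{\text{cube}}|u|\big).$$
The final partition satisfies the required distance bound.

Let $l_0=t^{1/(s-1/2)}$, so that $l_0^{s-d/2}=t^{1-p}$. A cube that is split has $l>l_0$ and $\min|u|\le Cl$. It therefore lies in $\{|u|\le Cl\}$, a set of volume $O(l)$. There are $O(l^{1-d})$ such cubes of side $l$. Summing over dyadic $l>l_0$ gives $O(l_0^{1-d})=O(t^{-2p})$ cubes. ■

### A.4 Counting Kernel Evaluations

**Theorem 9** *Assume in addition that $\kappa=0$, $p\le1/2$ and (W) holds. With probability at least $9/10$, ACM with SCREEN satisfies the conclusions of Theorem 7 and makes at most $Cn\log^2n$ kernel evaluations.*

**Proof** The function gap is 3-Lipschitz on $\mathcal H$. When SCREEN uses a projection $v$ at scale $t$, we therefore have $|\operatorname{gap}(v)-\operatorname{gap}(\Phi(x))|\le at/2$. Consequently SCREEN never discards an example that should be selected. An example that survives scale $t$ satisfies $\operatorname{gap}(\Phi(x))\le a(T+t)$.

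*Dictionary sizes.* Let $\mathcal D_t$ have $k$ elements, with Gram eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Condition (W) gives $\sum_{i>j}\lambda_i\le k\Lambda^2/j^2$. Together with $\lambda_1\le k$, this implies $\lambda_i\le Ck/i^3$.

The Gram determinant is the product of the squared distances of each element to the span of its predecessors. Therefore
$$(at/6)^{2k}\le(Ck)^k/(k!)^3\le(Ce^3/k^2)^k,$$
and $k\le C/t$. All dictionaries together contain at most $CS$ elements.

*Survivors.* Let $\operatorname{gap}_i$ denote the gap of the $i$-th example when it is drawn. Every value $t=2^k\Delta$ with $0\le k\le L$ satisfies $\Pr(T=t)\ge\Delta/(2Lt)$. By (10), the expected number of selected examples is at most $CS=Cn\Delta$. Since $T$ is independent of $\operatorname{gap}_i$,
$$\sum_{i=1}^n\Pr(\operatorname{gap}_i\le at)\le CLnt .$$
This extends to all $t\ge\Delta$, by monotonicity below $2^L\Delta$ and trivially above. We have $\mathbb ET\le2\Delta$, and all scales satisfy $t\ge1/S\ge\Delta$. The expected number of examples surviving scale $t$ is thus at most $CLnt$.

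*Total cost.* An example reaching scale $t$ costs $C/t$ evaluations there. Each of the $O(L)$ scales therefore costs at most $CLn$ in expectation. The expected number of exact tests is at most $CLn/S+CS$.

On the event of Theorem 7, each exact test costs at most $CS$ evaluations. The kernel values among dictionary elements and retained examples, which determine $\operatorname{gap}(v)$, are computed once at total cost $CS^2$. Finally $S^2\le n$ because $p\le1/2$. Markov's inequality, with failure probability $0.02$, completes the proof. ■

### A.5 Lower Bounds

**Theorem 10** *Let $\Lambda$ be large enough and $\varepsilon$ small enough. Consider a learner that draws at most $n$ examples, reads at most $m$ of their labels, and reaches excess error $\varepsilon$ with probability $9/10$ on every admissible problem. Then*
$$n\ge C^{-1}\varepsilon^{-\frac{1+2\kappa+2p}{1+\kappa}},\qquad m\ge C^{-1}\varepsilon^{-\frac{2\kappa+2p}{1+\kappa}} .$$
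*If it returns kernel expansions, possibly with a bias, on at most $k$ support vectors, then $k\ge C^{-1}\varepsilon^{-2p/(1+\kappa)}$.*

*The first two bounds also hold for the fixed kernel of $H^s([-1,1]^d)$, with $d$, $s$ and $p$ as in Proposition 8. When $\kappa=0$, all these bounds hold for noise-free labels.*

**Proof** In this proof $\Delta$ is a small parameter, chosen at the end. We describe two spaces. Each has a coordinate $v\in[-1,1]$, the uniform distribution, and $N\asymp\Delta^{-2p}$ bumps $0\le\varphi_j\le1$ that are nonzero on disjoint sets. For $\xi\in\{\pm1\}^N$ let
$$U_\xi=v+\Delta\sum_j\xi_j\varphi_j .$$

*Graph.* Take $N=\lfloor\Delta^{-2p}\rfloor$ copies of $[-1,1]$. Glue all left ends together and all right ends together, and use the path metric. On copy $j$ let $\varphi_j=\min\{1,2-2|v|\}$. With orthonormal $e_0,\dots,e_N$, set
$$\Phi=\tfrac14\Big(ve_0+\Delta^{1-p}\sum_j\varphi_je_j\Big).$$
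Then $\|U_\xi\|^2\le32$. Condition (A3) holds with $E_t=\mathbb Re_0$ for $t\ge\Delta$ and $E_t=\mathcal H$ for $t<\Delta$.

*Cube.* Let $v=x_d$ and $l=\Delta^{1/(s-1/2)}$. Along $\{v=0\}$, place $N\asymp l^{1-d}$ translates of a fixed smooth bump rescaled to width $l$, equal to 1 on the central half of its cube. The squared $H^s$ norm of $U_\xi-v$ is at most $C\Delta^2Nl^{d-2s}\le C$. This is immediate for integer $s$ and follows by interpolation otherwise. Note that $\Delta/l\to0$.

*Admissibility.* Let $u$ be a fixed small multiple of $U_\xi$, and set
$$\eta=\tfrac14\operatorname{sign}(U_\xi)|U_\xi|^\kappa\ \text{ if }|v|\le2\Delta,\qquad\eta=\tfrac14\operatorname{sign}(v)|v|^\kappa\ \text{ otherwise}.$$
For the noise-free variant set $\eta=\operatorname{sign}U_\xi$. Condition (A2) holds because $|U_\xi-v|\le\Delta$. Condition (A1) holds because $\partial_vU_\xi\ge1/2$. On the cube, (A3) then follows from Proposition 8.

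The clusters are the two classes. Replacing $v$ by $U_\xi$ is a change of coordinates with bounded distortion, so it suffices to check (A4) when $U_\xi=v$. Along each line we have
$$\int_0^1|g(v)-g(1)|\,v^\kappa\,dv\le\int_0^1|g'(v)|\,v^{\kappa+1}\,dv .$$
This proves (A4) on the graph, where all lines share the endpoint $v=1$. On the cube, replace $g(1)$ by the average of $g$ over $[1/2,1]$, at the cost of a constant factor. Then apply the ordinary Poincaré inequality on the slab $\{v\ge1/2\}$.

*Reduction to guessing $\xi$.* The cell $\{\varphi_j=1,\ |v|\le\Delta/2\}$ has probability at least $\Delta/(CN)$. On this cell the Bayes label is $\xi_j$ and $|\eta|\ge\Delta^\kappa/C$. Let $\hat\xi_j$ be the majority prediction of the learner on the cell.

If at least $N/8$ of these guesses are wrong, the excess error is at least $\Delta^{1+\kappa}/C$. We choose $\Delta\asymp\varepsilon^{1/(1+\kappa)}$ so that this exceeds $\varepsilon$.

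*Examples and labels.* Let $M_j$ count the labels read in $\{\varphi_j>0,\ |v|\le2\Delta\}$. Then $\sum_j\mathbb E_\xi M_j\le M:=\min\{m,2\Delta n\}$.

Flipping $\xi_j$ only affects these labels, each with divergence at most $C\Delta^{2\kappa}$. By the chain rule and Pinsker's inequality, it changes the law of the learner's observations by at most $(C\Delta^{2\kappa}\mathbb E_\xi M_j)^{1/2}$ in total variation. The same bound holds in the noise-free variant, because the two runs coincide until such a label is read.

For uniform $\xi$, the expected fraction of wrong guesses is therefore at least
$$\tfrac12\Big(1-\sqrt{C\Delta^{2\kappa}M/N}\Big).$$
If $M\le N\Delta^{-2\kappa}/(4C)$, this is at least $1/4$. The fraction then reaches $1/8$ with probability at least $1/7$, which contradicts the assumption on the learner. This proves the first two bounds.

*Support vectors.* Use the graph, and let $\lfloor N/2\rfloor$ of the $\xi_j$ be positive. A kernel expansion is the same affine function of $v$ on all copies with no support vector in their interior. If $k\le N/4$, at least $N/4-1\ge N/8$ guesses are wrong. ■

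**Proposition 11** *Let $K(x,x')=(1+xx')/2$ and let $x$ be uniform on $[-1,1]$. Let $y=+1$ with probability $1$ when $x>0$, and with probability $1/4$ when $x<0$. This problem is admissible with $\kappa=0$, any $p$, and a suitable $\Lambda$.*

*With probability tending to one, the following holds for every convex nonincreasing loss $\phi$ that is strictly decreasing on $(-\infty,0]$. Whenever $b$ minimizes $\sum_i\phi(y_i(wx_i+b))$ for a given $w$, the classifier $wx+b$ has excess error at least $1/64$.*

**Proof** Admissibility with $u=x/\sqrt2$ follows from the one dimensional inequality in the previous proof. If $w\le0$, the excess error is at least $1/4$. Otherwise let $\tau=-b/w$. The excess error is at least $\min\{|\tau|,1\}/4$, so it suffices to exclude $|\tau|\le1/16$.

For such $\tau$ and every $z\ge0$,
$$P(y=+1,\ x<z+2\tau)-P(y=-1,\ x\ge-z)\ge\tfrac18-|\tau|\ge\tfrac1{16}.$$
Sort each class by increasing margin $y_i(wx_i+b)$. By the Glivenko–Cantelli theorem, with probability tending to one and uniformly in $\tau$, the $(j+1)$-th positive example has a strictly smaller margin than the $j$-th negative example, for every $j$. Moreover the first positive example has a negative margin.

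Consider the right derivative of the total loss with respect to $b$. By convexity, each of these pairs contributes a nonpositive amount. So do the unpaired positive examples, and the first one contributes a strictly negative amount. Hence $b$ is not a minimizer. ■

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. In *COLT*, 2015.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

H. P. Boas and E. J. Straube. Integral inequalities of Hardy and Poincaré type. *Proceedings of the AMS*, 103:172–176, 1988.

A. Bordes, S. Ertekin, J. Weston, and L. Bottou. Fast kernel classifiers with online and active learning. *JMLR*, 6:1579–1619, 2005.

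H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22:366–389, 1976.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54:2339–2353, 2008.

N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7:1205–1230, 2006.

G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco. The Nyström method for convex loss functions. arXiv:2006.10016, 2020.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

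I. Diakonikolas and D. M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In *COLT*, 2020.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463, 1980.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52:2275–2285, 2004.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *JMLR*, 1:245–279, 2001.

J. Lai, Z. Li, D. Huang, and Q. Lin. The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148, 2024.

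A. Locatelli, A. Carpentier, and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. In *ALT*, 2018.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 27:1808–1829, 1999.

S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*, 2018.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

S. Romdhani, P. Torr, B. Schölkopf, and A. Blake. Computationally efficient face detection. In *ICCV*, 2001.

I. Steinwart. Sparseness of support vector machines—some asymptotically sharp bounds. In *NIPS 16*, 2004.

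I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35:575–607, 2007.

C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *COLT*, 2021.
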